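\documentclass[envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ck}{\mathsf{C}}
\newcommand{\ek}{\mathsf{E}}
\newcommand{\LC}{L^{\ck}}
\newcommand{\JC}{J^{\ck}}
\newcommand{\lo}[1]{\mathsf{#1}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\ccl}{\mathsf{ccl}}
\newcommand{\To}{\Rightarrow}
\newcommand{\near}{\blacklozenge}
\newcommand{\live}{\mathit{live}}

\title{When Is Induction Complete for the\\ Common Knowledge of Introspective Agents?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Modal logics and justification logics both describe common knowledge by an induction axiom.
We determine when this axiom suffices for finitely many independent agents whose logics are arbitrary consistent normal extensions of~$\lo{K4}$.
The modal system is Kripke complete if and only if the agents' logics are, and either one of them cannot name a world or at most one can name a world inside a proper cluster.
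It has the finite model property if and only if the agents' logics do and the second alternative holds.
For Kripke complete agents and the maximal constant specification, the completeness criterion also decides whether the explicit induction of Bucheli, Kuznets, and Studer realizes all valid formulae with one positive occurrence of common knowledge.
We realize all valid formulae under further conditions, which cover every combination of $\lo{S4}$, $\lo{S4.2}$, $\lo{S4.3}$, $\lo{S4.4}$, $\lo{S5}$, $\lo{K45}$, and~$\lo{KD45}$.
Finally, we show that induction is incomplete already for the two-element information cells of the coordinated attack problem.
\end{abstract}

\section{Introduction}

\emph{Justification logics} replace the modal statement $\Box A$ by statements $[t]A$, where the term~$t$ records the evidence for~$A$.
They are tied to modal logics by \emph{realization theorems}, which say that the modalities in a modal theorem can be replaced by terms without losing provability.
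The first such theorem, for $\lo{S4}$ and the Logic of Proofs~$\lo{LP}$, is due to Artemov~\cite{Art01}.

\emph{Common knowledge} $\ck A$ is the conjunction of the infinitely many approximants $\ek^mA$, where $\ek$ means \emph{everybody knows}~\cite{FHMV95}.
Finitary systems reach this conjunction through the induction axiom $A\wedge\ck(A\to\ek A)\to\ck A$.
Bucheli, Kuznets, and Studer~\cite{BKS10} based their justification logic~$\lo{LP}^\ck_h$ on its explicit form
\[
 A\wedge[t]_\ck(A\to[s]_\ek A)\to[\ind(t,s)]_\ck A \enspace.
\]
They left realization open, pointing to the difficulty of making the evidence for the approximants uniform.
They also asked how well the approach survives when $\lo{S4}$ is replaced by other logics of individual knowledge.
Both questions presuppose an answer to a more basic one: for which agents does induction capture common knowledge at all?

In this paper, we answer the basic question for all positively introspective agents.
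Let $L_1,\dots,L_h$ be consistent normal extensions of~$\lo{K4}$, and let $\LC$ combine them with the usual axioms for common knowledge and no interaction axioms.
A \emph{name} is a consistent formula that provably cannot hold both at a world and at another world accessible from it.
A logic \emph{counts} if it has a name that can hold in a cluster of more than one world.
The agents are \emph{obstructed} if all their logics have names and at least two of them count.
We prove the following.
\begin{enumerate}
\item $\LC$ is Kripke complete if and only if each $L_i$ is Kripke complete and the agents are not obstructed.
\item $\LC$ has the finite model property if and only if each $L_i$ has it and at most one agent counts.
\item Let the $L_i$ be Kripke complete, and combine any justification counterparts of them by the operations of~\cite{BKS10}, with the maximal constant specification.
Then all valid formulae with at most one positive occurrence of~$\ck$ are realizable if and only if the agents are not obstructed.
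For obstructed agents, there is a valid formula $B\to\ck A$ that is not even provable in~$\LC$, although every $B\to\ek^mA$ is realizable.
\item In the same setting, all valid formulae have normal realizations if two of the logics have no names, or if all of them allow non-root worlds to be expanded into clusters.
This covers all logics listed in the abstract and, as a special case, $\lo{LP}^\ck_h$.
\end{enumerate}
The conditions in the last item are only shown to be sufficient.

Without common knowledge, completeness and the finite model property always transfer to independent combinations, by the theorems of Kracht and Wolter~\cite{KW91} and Fine and Schurz~\cite{FS96}.
We use their technique of gluing single-agent models into a tree.
With transitive closure, Kikot, Shapirovsky, and Zolin~\cite{KSZ20} derive both properties from definable filtration, which covers combinations of canonical logics admitting strict filtration.
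Rogozin and Shapirovsky~\cite{RS23} state a broader transfer theorem, to which our results give a counterexample (Remark~\ref{rem:rs}).
Our completeness criterion involves neither filtration nor canonicity nor finite models.

On the explicit side, Artemov~\cite{Art06} treats a variant of common knowledge that has no induction axiom.
The closest earlier result is Shamkanov's realization theorem for the logic of transitive closure~$\lo{K}^+$~\cite{Sha24}, which is proved with a cyclic sequent calculus.
No such calculus is available for arbitrary agents.
We argue semantically, as Fitting~\cite{Fit16} does for logics without fixed points, and use the agents' own realization theorems as black boxes.
Our invariants refine those of Kozen and Parikh~\cite{KP81} by recording which agent made the last step.

Section~\ref{s:syn} defines the systems.
Section~\ref{s:basic} constructs the invariants on which all positive results rest.
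Completeness and the finite model property are proved in Sect.~\ref{s:comp}, conservativity in Sect.~\ref{s:cons}, and realization in Sect.~\ref{s:real}.
Section~\ref{s:attack} contains the negative results and assembles the classification.

\section{Syntax}\label{s:syn}

We fix $h\ge1$ agents and consistent normal unimodal logics $L_1,\dots,L_h\supseteq\lo{K4}$.
The letters $i,j,k$ denote agents, and $\circledast$ denotes an agent, $\ek$, or~$\ck$.
Modal formulae are built from propositional variables with the Boolean connectives and $\Box_i$, $\ek$,~$\ck$.
We write $\Diamond A$ for $\neg\Box\neg A$ and $\boxdot A$ for $A\wedge\Box A$.

The system $\LC$ has modus ponens and necessitation for each $\Box_i$ and~$\ck$.
Its axioms are all substitution instances of theorems of~$L_i$, written with~$\Box_i$, and
\begin{gather*}
\ck(A\to B)\to(\ck A\to\ck B),\qquad \ck A\to A,\qquad \ek A\leftrightarrow\textstyle\bigwedge_i\Box_iA,\\
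\ck A\to\ek(A\wedge\ck A),\qquad A\wedge\ck(A\to\ek A)\to\ck A \enspace.
\end{gather*}
A frame for $\LC$ is a structure $(W,R_1,\dots,R_h)$ in which each $(W,R_i)$ validates~$L_i$.
The operator $\ck$ is interpreted by \emph{reachability}, the reflexive transitive closure of $\bigcup_iR_i$.
(For non-reflexive agents, common belief in~$A$ is $\ek\ck A$.)
A formula is \emph{valid} if it holds on all these frames.
The system is \emph{Kripke complete} if it proves all valid formulae.
It has the \emph{finite model property} (fmp) if it proves all formulae that hold on the finite frames.

In a transitive frame $(W,R)$, a point $u$ \emph{sees} $v$ if $uRv$.
A \emph{rooted} frame has a designated point, its root, which sees all other points.
The \emph{root cluster} consists of the root and the points that see it.
It is \emph{proper} if it has more than one point.

\begin{definition}
A unimodal formula $\alpha$ is a \emph{name} in~$L$ if it is $L$-consistent and $\alpha\wedge q\to\Box(\alpha\to q)$ belongs to~$L$ for a variable~$q$ not in~$\alpha$.
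The logic $L$ \emph{counts} if it has a name~$\alpha$ such that $\alpha\wedge\Diamond(\neg\alpha\wedge\Diamond\alpha)$ is $L$-consistent.
The agents are \emph{obstructed} if every $L_i$ has a name and $L_i$ counts for at least two agents~$i$.
\end{definition}

If $L$ is Kripke complete, a consistent $\alpha$ is a name exactly when, in models on $L$-frames, no $\alpha$-point sees another $\alpha$-point.

\begin{definition}
A Kripke complete logic $L\supseteq\lo{K4}$ is \emph{elastic} if in every rooted $L$-frame the non-root points are reflexive, and replacing each of them by $n\ge1$ copies, related as their originals are, always yields an $L$-frame.
\end{definition}

Elastic logics do not count.
Indeed, let $\alpha$ hold at a root~$r$, and let $u\ne r$ see~$r$.
Double the non-root points and give one copy of~$u$ the valuation of~$r$.
Sending this copy to~$r$ and all other points to their originals is a p-morphism of models, so $r$ now sees another $\alpha$-point.

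\begin{example}\label{ex}
The usual frame conditions show that $\lo{S4}$, $\lo{S4.2}$, $\lo{S4.3}$, $\lo{S4.4}$, $\lo{S5}$, $\lo{K45}$, and $\lo{KD45}$ are elastic.
The logics $\lo{S4}$, $\lo{S4.1}$, $\lo{S4.2}$, $\lo{S4.3}$, $\lo{Grz}$, and $\lo{S5}$ have no names, since a copy of the root can be put below it or into its cluster.
Both $\lo{K4}$ and $\lo{GL}$ have the name $p\wedge\Box\neg p$, but neither counts: proper clusters can be enlarged in the first case and do not exist in the second.
The logic $\lo{S5}_n$ of partitions into cells of at most $n$ points counts for $2\le n<\infty$.
A suitable name says that each of $n$ exclusive Boolean alternatives is possible and that the first one is true.
\end{example}

We turn to explicit evidence.
The \emph{forgetful projection} $A^\circ$ replaces the terms in~$A$ by the corresponding modalities.
A \emph{realization} of a modal formula~$F$ is a formula~$A$ with $A^\circ=F$.
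It is \emph{normal} if the negative occurrences of modalities are replaced by pairwise distinct variables.

\begin{definition}
A \emph{counterpart} of $L\supseteq\lo{K4}$ is a single-agent justification logic with the following properties.
It is given by term operations, by axiom schemes that mention no proof constants, by modus ponens, and by $[c]A$ for all constants~$c$ and axioms~$A$.
The axioms include all tautologies and
\begin{gather*}
[t](A\to B)\to([s]A\to[t\cdot s]B),\qquad [t]A\to[!t][t]A,\\
[t]A\to[t+s]A,\qquad [s]A\to[t+s]A \enspace.
\end{gather*}
The projections of the axioms belong to~$L$, and every theorem of~$L$ has a provable normal realization.
\end{definition}

Natural counterparts are known for many logics~\cite{Art01,BGK10,Fit16}.
Every $L\supseteq\lo{K4}$ has at least an artificial one: for each theorem of~$L$, add as a scheme a normal realization with fresh operations in the positive positions.

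Fix arbitrary counterparts $J_1,\dots,J_h$ of $L_1,\dots,L_h$.
The system $\JC$ has terms of each sort~$\circledast$ and formulae $[t]_\circledast A$ for $t$ of sort~$\circledast$.
Sort~$i$ has the operations and the axiom schemes of~$J_i$.
Sort~$\ck$ has $\cdot$ and~$+$ with their axioms.
The remaining operations and axioms are those of~\cite{BKS10}:
\begin{gather*}
[t_1]_1A\wedge\dots\wedge[t_h]_hA\to[\langle t_1,\dots,t_h\rangle]_\ek A,\qquad [t]_\ek A\to[\pi_it]_iA,\\
[t]_\ck A\to[\ccl_1(t)]_\ek A,\qquad [t]_\ck A\to[\ccl_2(t)]_\ek[t]_\ck A,\\
A\wedge[t]_\ck(A\to[s]_\ek A)\to[\ind(t,s)]_\ck A \enspace.
\end{gather*}
We add the axiom $[t]_\ck A\to A$ unless it is already derivable.
The rule is modus ponens.
The constant specification is \emph{maximal}: $[c]_\ck A$ is provable for every constant~$c$ of sort~$\ck$ and every axiom~$A$.
If all $J_i$ are $\lo{LP}$, then $\JC$ is~$\lo{LP}^\ck_h$.

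\section{Basic Properties}\label{s:basic}

The following facts are proved for $\lo{LP}^\ck_h$ in~\cite[Sects.~3 and~6]{BKS10} by inductions on derivations, which apply unchanged to~$\JC$.

\begin{lemma}\label{l:old}
$\JC$ has the deduction theorem and is closed under substitution of terms and formulae.
If $A$ is derivable from $[z]_\ck A_1,\dots,[z]_\ck A_n$ for a variable~$z$, then so is $[t]_\ck A$ for a term~$t$ that has no variable other than~$z$ and is ground if $n=0$.
If $\JC$ proves~$A$, then $\LC$ proves~$A^\circ$.
\end{lemma}

Note also that a theorem of~$J_i$ becomes a theorem of~$\JC$ when its constants are replaced by $\pi_i\ccl_1(c)$.
The next notion allows us to treat completeness and realization together.

\begin{definition}
An \emph{evidence theory} is a set~$\Th$ of formulae that contains the theorems of~$\JC$, is closed under modus ponens, and satisfies the following for every formula~$A$ and term variable~$x$.
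\begin{itemize}
\item[\textup{(U)}] If $A(x/s)\in\Th$ for all terms~$s$ of the sort of~$x$, then there is a single term~$t$ such that $[t]_\ck\bigl(A(x/s)\bigr)\in\Th$ for all these~$s$.
\end{itemize}
\end{definition}

For the rest of this section, all $L_i$ are Kripke complete, $\Th$ is an evidence theory, and $\vdash A$ means $A\in\Th$.
We write $A\To_\circledast B$ if $\vdash A\to[s]_\circledast B$ for some~$s$, and $\boxdot_i^tA$ for $A\wedge[t]_iA$.

\begin{lemma}\label{l:calc}
Let $*$ be an agent or~$\ck$.
\begin{enumerate}
\item If $A\To_*B_1,\dots,A\To_*B_n$ and $\vdash B_1\wedge\dots\wedge B_n\to B$, then $A\To_*B$.
\item If $A\To_*B$ and $A'\To_*B$, then $A\vee A'\To_*B$.
\item $\boxdot_i^tA\To_i\boxdot_i^tA$ and $[t]_\ck A\To_i[t]_\ck A$.
\item If $U\To_iU$ for all~$i$ and $\vdash U\to B$, then $U\To_\ck B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (U), with $x$ not in the formula, every member of~$\Th$ has evidence of sort~$\ck$, and hence of every sort.
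So 1 follows by application.
Item~2 uses~$+$, and 3 uses $!$ and $\pi_i\ccl_2$.
In~4, tupling gives $\vdash U\to[s]_\ek U$ for some~$s$.
Then (U) and the induction axiom give $U\To_\ck U$, and 1 applies. \qed
\end{proof}

We use items 1 and~2 without comment.
Fix a finite nonempty set~$\Sigma$ of formulae.
A \emph{type} is a conjunction~$\tau$ that chooses either $A$ or $\neg A$ for each $A\in\Sigma$ and satisfies $\nvdash\neg\tau$.
The set of types is~$\Tp$.
A set of types is identified with its disjunction, so $\vdash\Tp$.

\begin{definition}
For $\tau\in\Tp$ and $S\subseteq\Tp$, the expression $\tau\to\Box S$ is an \emph{$i$-law} if $\tau\To_iS$.
The expression $\tau\to\Diamond S$ is an \emph{$i$-law} if $\vdash\tau\to\neg[t]_i\neg S$ for all~$t$.
An \emph{$i$-block} is a rooted $L_i$-frame whose points are labeled by types so that all $i$-laws hold at every point.
\end{definition}

Here the members of~$\Sigma$ are read as distinct propositional variables.
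Let $\Theta_i$ be the conjunction of~$\Tp$ and the finitely many $i$-laws.
Then the $i$-blocks are the models on rooted $L_i$-frames with $\boxdot\Theta_i$ true at the root.
If all $L_i$ have the fmp, everything in this section also holds with blocks required to be finite.

\begin{lemma}[Transfer]\label{l:tr}
Let $\Psi$ be a unimodal formula built from types and a fresh variable~$q$.
Suppose that $\Psi$ is true at the root of every $i$-block under every valuation of~$q$.
Then any choice of terms of sort~$i$ for the negative boxes of~$\Psi$ extends to a realization~$\Psi^r$ such that $\vdash\Psi^r(q/Q)$ for all formulae~$Q$.
\end{lemma}

\begin{proof}
By completeness, $\Theta_i\wedge\Box\Theta_i\to\Psi$ belongs to~$L_i$.
So $J_i$ proves a normal realization $\Theta'\wedge[x]\Theta''\to\Psi'$ of it.
The boxes of the laws $\tau\to\Box S$ and the negative boxes of~$\Psi$ carry distinct variables other than~$x$.
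Substitute simultaneously terms witnessing $\tau\To_iS$ for the former, the chosen terms for the latter, an arbitrary term~$s$ for~$x$, the members of~$\Sigma$ for their variables, and $Q$ for~$q$.
We obtain
\[
\vdash\Theta'_s\wedge[s]_i\Theta''_s\to\Psi_s(q/Q)\enspace,
\]
where $\Theta'_s$, $\Theta''_s$, and $\Psi_s$ do not depend on~$Q$.
The laws $\tau\to\Diamond S$ hold with all terms, so $\vdash\Theta'_s$ and $\vdash\Theta''_s$ for every~$s$.
By~(U), there is a single~$g$ with $\vdash[g]_i\Theta''_s$ for every~$s$.
Take $s=g$. \qed
\end{proof}

Taking $\Psi=\neg\tau$ shows that every type labels the root of some $i$-block.

\begin{lemma}[Duplication]\label{l:dup}
Let $M$ be an $i$-block with root type~$\tau$.
Suppose that $L_i$ has no name, or that $L_i$ does not count and the root cluster of~$M$ is proper.
Then there is an $i$-block with root type~$\tau$ in which every type of~$M$, including~$\tau$, occurs at a non-root point.
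\end{lemma}

\begin{proof}
Let $\alpha=\boxdot\Theta_i\wedge\tau\wedge\bigwedge_\sigma\Diamond\sigma$, where $\sigma$ ranges over the types of~$M$ other than~$\tau$.
It holds at the root of~$M$.
If an $\alpha$-point sees another $\alpha$-point in some model on an $L_i$-frame, it generates the required block.
Otherwise $\alpha$ is a name, which contradicts the first hypothesis.
Under the second hypothesis, a non-root point of the root cluster of~$M$ would satisfy $\neg\alpha\wedge\Diamond\alpha$, so $L_i$ would count. \qed
\end{proof}

A block is \emph{safe} if its root cluster is not proper or its root type occurs at a non-root point.
In a safe block, a non-root point that sees a point of some type also sees a non-root point of that type.
By Lemma~\ref{l:dup}, a block of a non-counting agent can be made safe while keeping its root type and all its non-root types.

\begin{definition}
There is an \emph{$i$-step} $\tau\to_i\sigma$ if some $i$-block has a root of type~$\tau$ and a non-root point of type~$\sigma$.
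A \emph{path} is a possibly empty chain of steps in which consecutive steps belong to different agents.
For $Z\subseteq\Tp$, let $G_i(Z)$ be the set of types from which some path not beginning with an $i$-step leads into~$Z$.
Let $N_i(Z)=\Tp\setminus G_i(Z)$ and
\[
Z^*=\{\tau\in\Tp \;:\; {\vdash\tau\to\neg[t]_\ck\neg Z}\text{ for all }t\}\enspace.
\]
\end{definition}

\begin{lemma}[Invariant]\label{l:key}
If the agents are not obstructed, then $\boxdot_m^tN_m(Z)\To_\ck\neg Z$ for every agent~$m$, term~$t$, and $Z\subseteq\Tp$.
\end{lemma}

\begin{proof}
We omit the argument~$Z$.
Since $Z\subseteq G_i$, we have $\vdash N_i\to\neg Z$ for all~$i$.
Let $K$ be the set of agents that count.

Let $i\ne j$, and consider a $j$-block with root type $\tau\in N_i$.
All its non-root types lie in~$N_j$.
If $j\notin K$ and the root cluster is proper, then $\tau\to_j\tau$ by Lemma~\ref{l:dup}, so $\tau\in N_j$ as well.
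Hence $N_i\wedge q\to\Box(q\vee N_j)$ holds at the roots of all $j$-blocks, and for $j\notin K$ so does $N_i\wedge q\to\Box(q\vee\boxdot N_j)$.
Lemma~\ref{l:tr} gives terms~$b_j$ such that, for all~$Q$,
\begin{align}
N_i\wedge Q&\To_j Q\vee\boxdot_j^{b_j}N_j &&(j\notin K,\ i\ne j)\enspace,\label{e:1}\\
N_i\wedge Q&\To_k Q\vee N_k &&(k\in K,\ i\ne k)\enspace.\label{e:2}
\end{align}
By taking sums we have made $b_j$ independent of~$i$.
If $m\notin K$, we also make $t$ a summand of~$b_m$.
Put $U_0=\bigvee_{j\notin K}\boxdot_j^{b_j}N_j$.
Then $U_0\To_jU_0$ for $j\notin K$: use Lemma~\ref{l:calc}.3 for the $j$th disjunct and \eqref{e:1} with $Q=U_0$ for the others.
If $K$ is empty, Lemma~\ref{l:calc}.4 finishes the proof.

Otherwise, all $N_k$ with $k\in K$ are the same set~$N$.
This is trivial if $|K|=1$.
If $|K|>1$, some agent~$f$ has no name, and $f\notin K$.
Lemma~\ref{l:dup} gives $\tau\to_f\tau$ for all~$\tau$, so any path that begins with a $k$-step can be prefixed by an $f$-step.
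Thus $G_k$ does not depend on $k\in K$.

Let $V=U_0\vee N$.
By \eqref{e:2} with $Q=V$, there are terms~$a_k$ such that
\begin{equation}\label{e:3}
\vdash N_i\wedge V\to\boxdot_k^{a_k}V\qquad(k\in K,\ i\ne k)\enspace.
\end{equation}
If $m\in K$, add a summand to~$a_m$ so that $\vdash\boxdot_m^tN\to\boxdot_m^{a_m}V$.
Put
\[
U=U_0\vee\bigvee_{k\in K}\boxdot_k^{a_k}V\enspace.
\]
Then $\boxdot_m^tN_m$ implies~$U$, which implies~$V$, which implies~$\neg Z$.

Let $k\in K$.
Each disjunct of~$U$ other than $\boxdot_k^{a_k}V$ implies $V\wedge\bigvee_{i\ne k}N_i$.
So $\vdash U\to\boxdot_k^{a_k}V$ by~\eqref{e:3}, and $U\To_kU$ by Lemma~\ref{l:calc}.3.
Let $j\notin K$.
We have $U_0\To_jU$, and \eqref{e:1} with $i\in K$ gives $N\wedge U\To_jU$.
So $U\To_jU$.
Now apply Lemma~\ref{l:calc}.4. \qed
\end{proof}

\begin{corollary}\label{c:key}
If the agents are not obstructed, then every point of an $i$-block with type in~$Z^*$ is, or sees, a point with type in~$G_i(Z)$.
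\end{corollary}

\begin{proof}
For $\tau\in Z^*\cap N_i(Z)$, Lemma~\ref{l:key} shows that $\tau\to\Diamond G_i(Z)$ is an $i$-law. \qed
\end{proof}

\section{Soundness and Completeness}\label{s:comp}

Soundness of $\LC$ is standard.
Our countermodels are built from blocks.

\begin{definition}\label{d:tree}
A \emph{tree} over a type~$\tau_0$ is constructed as follows.
Start with a point~$w_0$ of type~$\tau_0$ and, for each~$i$, \emph{attach} to it an $i$-block, that is, a fresh copy of a block with this root type whose root is identified with the point.
The non-root points of a block are \emph{born} in it.
To every point born in an $i$-block, attach one $j$-block for each $j\ne i$, and continue in this way.
The relation $R_i$ is the union of the relations of the $i$-blocks.
The \emph{depth} of~$w_0$ is~$0$, and the depth of a non-root point of a block exceeds that of its root by one.
\end{definition}

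We regard $w_0$ as born in its $1$-block, the \emph{initial} block.
Every point lies in exactly one $i$-block.
Thus $(W,R_i)$ is a disjoint union of $L_i$-frames, and all laws hold in the tree.
Propositional variables in~$\Sigma$ are evaluated according to the types.

\begin{theorem}[Completeness]\label{t:comp}
If all $L_i$ are Kripke complete and the agents are not obstructed, then $\LC$ is Kripke complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:old} and necessitation, $\Th=\{A:\LC\text{ proves }A^\circ\}$ is an evidence theory.
It ignores terms, so we identify formulae with their projections.
Let $F$ be unprovable, and let $\mathcal C$ be the set of its subformulae of the form~$\ck A$.
For $\ell\subseteq\mathcal C$ and $e=\ck A\in\ell$, put
\[
\lambda_\ell=\bigwedge_{e'\in\ell}\neg e'\wedge\bigwedge_{e'\in\mathcal C\setminus\ell}e'\enspace,\qquad
\delta_{\ell,e}=\neg A\vee(\neg e\wedge\neg\lambda_\ell)\enspace.
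\]
Write $\near B$ for $B\vee\bigvee_i\Diamond_iB$.
Let $\Sigma$ consist of the subformulae of~$F$ and of all $\near\near\delta_{\ell,e}$, together with all $\Box_iB$ for which $\ek B$ is among them.
A type, or a point of that type, \emph{contains} $B\in\Sigma$ if the type chooses~$B$.
Its \emph{level} is the set of members of~$\mathcal C$ that it does not contain.

Types respect the Boolean connectives, the axiom for~$\ek$, and $\ck A\to A$.
The laws ensure the following in every block and every tree.
A point contains $\Box_iB\in\Sigma$ if and only if all its $R_i$-successors contain~$B$.
Moreover, the level of a successor of a point is a subset of the level of that point.

Choose a type~$\tau_0$ that does not contain~$F$.
We construct a tree over~$\tau_0$ such that
\begin{equation}\label{e:ful}
\text{every point of level $\ell$ reaches, for each $e\in\ell$, a point containing $\near\near\delta_{\ell,e}$.}
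\end{equation}
A point of level~$\ell$ then also reaches a point containing $\delta_{\ell,e}$.
For $e=\ck A$, the latter either does not contain~$A$ or has a smaller level that still includes~$e$.
By induction on~$|\ell|$, a point not containing~$A$ is reachable.
Induction on formulae now shows that a member of~$\Sigma$ is true exactly at the points that contain it, so $F$ fails at~$w_0$.
It remains to secure~\eqref{e:ful}, and we may assume $\mathcal C\ne\varnothing$.

\smallskip\noindent\textbf{Routes.}
Let $\tau$ have level~$\ell$, and let $e\in\ell$.
An \emph{$e$-route from $(\tau,i)$} is a nonempty path from~$\tau$ such that the first step is not an $i$-step, all types have level~$\ell$, the last step belongs to a non-counting agent, and the last type contains $\near\near\delta_{\ell,e}$.

We claim that, for $e\in\ell$, every point of level~$\ell$ in an $i$-block is, or sees, a \emph{witness} for~$e$.
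By this we mean a point whose type~$\sigma$ either contains $\near\near\delta_{\ell,e}$, or has level~$\ell$ and admits an $e$-route from $(\sigma,i)$.

Let $e=\ck A$, and let $Z$ be the set of types not containing~$A$.
Types of level~$\ell$ lie in~$Z^*$.
By Corollary~\ref{c:key}, our point is or sees a point whose type~$\sigma_0$ starts a path $\sigma_0,\dots,\sigma_n\in Z$ not beginning with an $i$-step.
We may assume that no two consecutive steps belong to counting agents.
This is automatic if at most one agent counts; otherwise we insert steps $\sigma\to_f\sigma$ of an agent~$f$ without names.
All levels on the path include~$e$, because the last one does.
Let $\sigma_m$ be the first type containing $\delta_{\ell,e}$.
Then the earlier types have level~$\ell$.
If $m\le2$, then $\sigma_0$ contains $\near\near\delta_{\ell,e}$.
If $m>2$, both $\sigma_{m-2}$ and $\sigma_{m-1}$ contain it, and one of them is entered by a non-counting agent.
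Cutting the path there gives a route, which proves the claim.

\smallskip\noindent\textbf{Construction.}
Order $\mathcal C$ cyclically.
Each block of the tree receives a \emph{pointer} in~$\mathcal C$.
Consider a point of type~$\tau$ that is born in an $i$-block and is not an inner point of a route already laid out.
Starting at the pointer of that block, find the first~$e$ for which there is an $e$-route from $(\tau,i)$.
If there is such an~$e$, lay out one such route: attach a block that witnesses the first step, pick in it a non-root point of the next type, attach to that point a block that witnesses the second step, and so on.
The last block is chosen safe and is called \emph{final}.
Its pointer is the successor of~$e$.
All other choices are arbitrary.
No point born in a final block is an inner point of a route.

\smallskip\noindent\textbf{Verification.}
Let $u$ have level~$\ell$, and let $e\in\ell$.
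First suppose that $u$ is born in a final block.
We use induction on the cyclic distance from the pointer of that block to~$e$.
By safety, $u$ is or sees a witness~$v$ born in the same block.
If $v$ contains $\near\near\delta_{\ell,e}$, we are done.
Otherwise $v$ starts an $e'$-route, where $e'$ lies between the pointer and~$e$.
If $e'=e$, the end of the route is the desired point.
If not, the end has level~$\ell$ and is born in a final block whose pointer is closer to~$e$, so the induction hypothesis applies.

For arbitrary~$u$, we use induction on depth.
Take a witness~$v$ for~$u$ in the block where $u$ is born.
We may assume that $v$ has level~$\ell$ and admits a route.
If $v$ is not born in this block, it is the root and has smaller depth than~$u$.
Otherwise $v$ is an inner point of a route or starts one.
It then reaches the end of that route, which has level~$\ell$ and is born in a final block. \qed
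\end{proof}

To obtain finite models, we let several points use the same block.
A block is \emph{shareable} if its root cluster is not proper, or if it is safe and remains a block when any finite number of copies of the root are added to the root cluster.
Shareable blocks are safe.

\begin{lemma}\label{l:share}
Suppose that $L_i$ has the fmp and does not count.
For every finite $i$-block~$M$, there is a finite shareable $i$-block with the same root type and at least the same non-root types.
\end{lemma}

\begin{proof}
We may assume that the root cluster is proper.
Let $M_n$ result from adding $n$ copies of the root to it.
If all $M_n$ are $L_i$-frames, take~$M_1$.
Otherwise choose $n\ge0$ such that $M_n$ is an $L_i$-frame and $M_{n+1}$ is not.
Let $r$ be the root and $c$ the root cluster of~$M_n$.

Let $\alpha$ be the frame formula of~$M_n$~\cite{Fin74}.
It has one variable for each point of~$M_n$.
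It holds at a point~$x$ of a transitive model exactly when these variables define a p-morphism from the subframe generated by~$x$ onto~$M_n$ that sends $x$ to~$r$.
The formula $\alpha\wedge\Diamond(\neg\alpha\wedge\Diamond\alpha)$ is satisfiable on~$M_n$, so $\alpha$ is not a name.
By the fmp, there are a finite rooted $L_i$-frame~$M'$ and a p-morphism $f$ from~$M'$ onto~$M_n$ that sends both the root and some other point to~$r$.

The root cluster~$c'$ of~$M'$ is contained in~$f^{-1}(c)$.
If they were equal, then $|c'|>|c|$, and redefining $f$ on~$c'$ would give a p-morphism onto the frame of~$M_{n+1}$, which is impossible.
So some point outside~$c'$ is mapped into~$c$.
It sees preimages of all points of~$M_n$, and these lie outside~$c'$.
Collapse $c'$ to one point.
The result is a p-morphic image of~$M'$, hence an $L_i$-frame.
Sending its root to~$r$ and applying $f$ elsewhere is a p-morphism onto~$M_n$.
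Pulling back the types yields a block whose root cluster is not proper and in which all types of~$M$ occur at non-root points. \qed
\end{proof}

\begin{theorem}[Finite model property]\label{t:fmp}
If all $L_i$ have the fmp and at most one agent counts, then $\LC$ has the fmp.
\end{theorem}

\begin{proof}
Assume that no agent other than~$1$ counts.
Carry out the preceding construction with finite blocks, taking shareable $j$-blocks for $j\ne1$ and using a fixed route for each $(\tau,i,e)$.
The \emph{state} of a point consists of its type, the agent and the pointer of the block where it is born, and, for an inner point of a route, the rest of that route.
There are finitely many states.
Make all choices so that the blocks attached to a point, other than the initial block, and the states of the points born in them depend only on the state of that point.
For a state~$s$ occurring in the tree and $j\ne1$, let $M_{s,j}$ be the $j$-block attached to the points of state~$s$, if there is one.

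The finite model consists of the initial block, a single copy of the non-root part of each~$M_{s,j}$, and, for each point of these copies, a private copy of its $1$-block.
Every point of state~$s$ is made a root of the copy of~$M_{s,j}$.
Different roots of one copy are unrelated by~$R_j$ if the root cluster of~$M_{s,j}$ is not proper.
Otherwise they all join the root cluster.

Every point generates under~$R_i$ a generated submodel of an $i$-block.
So we have a frame for~$\LC$ in which the laws hold.
The natural map from the tree to this model is onto and preserves types and all relations.
Hence \eqref{e:ful} still holds, and $F$ is refuted as before. \qed
\end{proof}

\section{Conservativity}\label{s:cons}

The assumptions on the individual logics in Theorems~\ref{t:comp} and~\ref{t:fmp} are necessary.
We use Makinson's theorem~\cite{Mak71} that every consistent normal unimodal logic is valid on a single reflexive point or on a single irreflexive point.

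\begin{lemma}\label{l:cons}
$\LC$ is conservative over each~$L_i$.
Hence, if $\LC$ is Kripke complete or has the fmp, the same is true of each~$L_i$.
\end{lemma}

\begin{proof}
For $j\ne i$, translate $\Box_jA$ as~$A$ if the reflexive point validates~$L_j$, and as~$\top$ otherwise.
Translate $\ek A$ as the corresponding conjunction and $\ck A$ as $A\wedge\Box_iA$.
Since $L_i\supseteq\lo{K4}$, the axioms of~$\LC$ become theorems of~$L_i$, and the rules are preserved.
Formulae in the language of~$\Box_i$ are unchanged.
For the second statement, a frame for~$\LC$ that refutes such a formula has an $L_i$-frame refuting it as a reduct. \qed
\end{proof}

\section{Realization}\label{s:real}

In this section all $L_i$ are Kripke complete.
Given a modal formula~$F$, we describe its possible realizations by an evidence theory.
For each occurrence~$D$ in~$F$ of a subformula $\Box_iB$, $\ek B$, or~$\ck B$, take a fresh propositional variable~$p_D$, and let $\circledast$ be the sort of its modality.
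For an occurrence~$B$, let $B^\flat$ result from replacing the maximal such occurrences in~$B$ by their variables.
Let $H$ consist of the following formulae, where $x_D$ and $p_{D,i}$ are fresh variables and $t$ ranges over all terms of the appropriate sort:
\begin{enumerate}
\item $p_D\leftrightarrow[x_D]_\circledast B^\flat$, if $D$ is negative;
\item $[t]_\circledast B^\flat\to p_D$, if $D$ is positive and $\circledast\ne\ek$;
\item $[t]_iB^\flat\to p_{D,i}$ for all~$i$, and $\bigwedge_ip_{D,i}\to p_D$, if $D$ is positive and $\circledast=\ek$.
\end{enumerate}
Take one more variable~$z$ of sort~$\ck$, and let $\Th_F$ be the set of formulae derivable in~$\JC$ from $\{[z]_\ck A:A\in H\}$.
It includes~$H$.
The next lemma is a form of Artemov's method of provisional variables~\cite{Art01}.

\begin{lemma}\label{l:abs}
$\Th_F$ is an evidence theory.
If $F^\flat\in\Th_F$, then $\JC$ proves a normal realization of~$F$.
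\end{lemma}

\begin{proof}
For (U), take a variable~$y$ that is not in~$A$ and differs from~$z$ and all~$x_D$.
From $A(x/y)\in\Th_F$, Lemma~\ref{l:old} gives $[t]_\ck A(x/y)\in\Th_F$ with no variable other than~$z$ in~$t$.
Since $H$ is closed under substitution for~$y$, we may replace $y$ by any~$s$.

A derivation of~$F^\flat$ uses a finite set $H_0\subseteq H$.
For clause~2, let $t_D$ be the sum of the terms~$t$ used for~$D$ in~$H_0$, or any term if there are none.
For clause~3, define $t_{D,i}$ likewise and put $t_D=\langle t_{D,1},\dots,t_{D,h}\rangle$.
Let $r$ realize each negative~$D$ with~$x_D$ and each positive~$D$ with~$t_D$.
Let $\theta$ substitute $D^r$ for~$p_D$ and $[t_{D,i}]_iB^r$ for~$p_{D,i}$.
Then $B^\flat\theta=B^r$ for all occurrences~$B$.
For each $A\in H_0$, the formula $A\theta$ is a tautology or follows from the sum or tupling axioms.

By Lemma~\ref{l:old} and the sum axioms, there is one ground term~$g$ such that $\JC$ proves $[g]_\ck A\theta$ for all $A\in H_0$.
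It also proves $\bigwedge_{A\in H_0}[z]_\ck A\theta\to F^r$.
Substituting $g$ for~$z$ in all these theorems yields a proof of $F^r(z/g)$, which is a normal realization. \qed
\end{proof}

We apply Sect.~\ref{s:basic} to~$\Th_F$, with $\Sigma$ consisting of the propositional variables of~$F$ and all $p_D$ and~$p_{D,i}$.
The argument with levels is no longer available, since for a positive occurrence $D=\ck B$ the variable~$p_D$ need not persist along~$R_i$.
We use two other ways of choosing blocks.

\begin{lemma}\label{l:avoid}
If $\tau\notin Z^*$, then for each~$i$ there is an $i$-block with root type~$\tau$ in which no type from~$Z^*$ occurs.
\end{lemma}

\begin{proof}
Otherwise $\tau\to\Diamond Z^*$ holds at all roots of $i$-blocks, so $\vdash\tau\to\neg[s]_i\neg Z^*$ for all~$s$ by Lemma~\ref{l:tr}.
For every~$t$ we have $\vdash[t]_\ck\neg Z\to\neg Z^*$, and hence $[t]_\ck\neg Z\To_i\neg Z^*$ by Lemma~\ref{l:calc}.3.
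Thus $\tau\in Z^*$. \qed
\end{proof}

\begin{lemma}\label{l:first}
Suppose that no agent counts.
For every type~$\tau$, there are $i$-blocks~$M_i$ with root type~$\tau$, one for each agent, with the following property.
Whenever $\tau\in Z^*\setminus Z$, some $M_i$ has a non-root point with type in~$G_i(Z)$.
\end{lemma}

\begin{proof}
Extend $\Th_F\cup\{\tau\}$ to a maximal consistent set~$\Phi$.
Let $S_i$ be the set of types $\sigma\ne\tau$ such that $[s]_i\neg\sigma\notin\Phi$ for all~$s$.
Then $[s]_i(\tau\vee S_i)\in\Phi$ for some~$s$.
Let $\mathcal M_i$ be the class of $i$-blocks with root type~$\tau$ in which all types from~$S_i$ occur.
It is nonempty, for otherwise Lemma~\ref{l:tr} would put a realization of $\tau\to\bigvee_{\sigma\in S_i}\Box\neg\sigma$ into~$\Phi$.
Choose $M_i\in\mathcal M_i$, with a non-root point of type~$\tau$ if possible.

Suppose that the property fails for~$Z$, and write $N_i$ for $N_i(Z)$.
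Then $S_i\subseteq N_i$, so $[s_i]_i(\tau\vee N_i)\in\Phi$ for suitable terms~$s_i$.
If some $M_i$ has a non-root point of type~$\tau$, then $\tau\in N_i$.
So $\boxdot_i^tN_i\in\Phi$ for some~$t$, and Lemma~\ref{l:key} contradicts $\tau\in Z^*$.

Otherwise no block in any~$\mathcal M_i$ has a non-root point of type~$\tau$.
By Lemma~\ref{l:dup}, none of them has a proper root cluster.
Therefore
\[
\tau\wedge\Box(\tau\vee N_i)\wedge\bigwedge_{\sigma\in S_i}\Diamond\sigma\wedge q\;\to\;\Box(q\vee\boxdot N_i)
\]
holds at all roots of $i$-blocks.
Apply Lemma~\ref{l:tr} with $s_i$ for the only negative box.
The realization~$A_i$ of the antecedent without~$q$ belongs to~$\Phi$, and for some~$b_i$ we have $A_i\wedge Q\To_iQ\vee\boxdot_i^{b_i}N_i$ for all~$Q$.
By Lemma~\ref{l:key}, all $\boxdot_i^{b_i}N_i$ imply a single formula $Y=[u]_\ck\neg Z$.
For $A=\bigwedge_iA_i$, we obtain $A\vee Y\To_iA\vee Y$ for all~$i$.
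Moreover, $\vdash A\vee Y\to\neg Z$ because $\tau\notin Z$.
So $A\To_\ck\neg Z$ by Lemma~\ref{l:calc}.4.
Since $A\in\Phi$, this again contradicts $\tau\in Z^*$. \qed
\end{proof}

\begin{theorem}[Realization]\label{t:real}
Let all $L_i$ be Kripke complete, let the $J_i$ be any counterparts of them, and let $F$ be valid.
Then $\JC$ proves a normal realization of~$F$ in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $F$ has no positive occurrence of\/~$\ck$;
\item[\textup{(b)}] $F$ has exactly one positive occurrence of\/~$\ck$, and the agents are not obstructed;
\item[\textup{(c)}] the logics of at least two agents have no names;
\item[\textup{(d)}] all $L_i$ are elastic.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose not.
By Lemma~\ref{l:abs}, some type~$\tau_0$ falsifies~$F^\flat$.
For each positive occurrence $D=\ck B$, let $Z_D$ be the set of types that falsify~$B^\flat$.
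By clause~2, the types falsifying~$p_D$ lie in~$Z_D^*$.
We construct a tree over~$\tau_0$ in which, for all these~$D$,
\begin{equation}\label{e:real}
\text{every point with type in $Z_D^*$ reaches a point with type in $Z_D$.}
\end{equation}

In such a tree, a negative occurrence~$B$ is true wherever the type satisfies~$B^\flat$, and a positive occurrence~$B$ is false wherever the type falsifies~$B^\flat$.
This follows by induction on~$B$, with immediate Boolean cases.
For negative $D=\Box_iB$ or $D=\ek B$, use the laws given by $p_D\To_iB^\flat$.
For negative $D=\ck B$, use $\vdash p_D\to B^\flat$ and the laws given by $p_D\To_ip_D$.
For positive $D=\Box_iB$, every type~$\tau$ falsifying~$p_D$ has the $i$-law $\tau\to\Diamond S$, where $S$ is the set of types falsifying~$B^\flat$.
For positive $D=\ek B$, such a type falsifies some~$p_{D,i}$ and has the same law.
For positive $D=\ck B$, use~\eqref{e:real}.
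Hence $F$ is false at~$w_0$, a contradiction.

\smallskip\noindent\textbf{Case} (a).
Any tree will do.

\smallskip\noindent\textbf{Case} (b).
There is one set $Z=Z_D$.
Consider a point born in an $i$-block.
If its type is in $G_i(Z)\setminus Z$, take a shortest path witnessing this and attach a block that witnesses the first step.
If its type is outside $G_i(Z)\cup Z^*$, attach only blocks given by Lemma~\ref{l:avoid}.
By induction on the length of the shortest path, every point born in an $i$-block with type in~$G_i(Z)$ reaches~$Z$.

We prove \eqref{e:real} by induction on depth.
Let $u$ be born in an $i$-block and have its type in~$Z^*$.
By Corollary~\ref{c:key}, it is or sees a point~$v$ of this block with type in~$G_i(Z)$.
If $v$ is born there, we are done.
Otherwise $v$ is the root, has smaller depth, and is born in some $j$-block.
The block attached to~$v$ contains~$u$, so the type of~$v$ is in $G_j(Z)\cup Z^*$.
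In both cases $v$ reaches~$Z$.

\smallskip\noindent\textbf{Case} (c).
Let $f\ne g$ be agents without names, and let $\sigma_0,\sigma_1,\dots$ list every type infinitely often.
At a point of type~$\tau$ and depth $2n$ or $2n+1$, choose each attached $i$-block to have a non-root point of type~$\sigma_n$ whenever $\tau\to_i\sigma_n$.
By Lemma~\ref{l:dup}, we can also give all $f$- and $g$-blocks a non-root point of their root type.

From any point of type~$\tau$ there is then an infinite branch of points of type~$\tau$, one at each greater depth, born alternately in $f$- and $g$-blocks.
Suppose $\tau\to_i\sigma$, and take a large~$n$ with $\sigma_n=\sigma$.
One of the points of the branch at depths $2n$ and $2n+1$ is not born in an $i$-block, so it sees a point of type~$\sigma$.
Thus every path of types can be followed in the tree.
By Corollary~\ref{c:key}, applied to the root of a block, some path leads from each type in~$Z_D^*$ into~$Z_D$.

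\smallskip\noindent\textbf{Case} (d).
No agent counts.
Let $Z_1,\dots,Z_n$ be the sets~$Z_D$, where we may assume $n\ge1$.
Before attaching a block, make it safe and replace each non-root point by $n$ copies of the same type, numbered from $1$ to~$n$.
By elasticity, the result is a safe block in which the copies of a point see each other.
At~$w_0$, start from the blocks of Lemma~\ref{l:first}.
At a copy with number~$m$ in an $i$-block whose type is in $G_i(Z_m)\setminus Z_m$, follow a shortest path into~$Z_m$ as in~(b).

By induction on the length of this path, every non-root point of an $i$-block with type in~$G_i(Z_m)$ reaches~$Z_m$, since it sees the copy with number~$m$.
Now \eqref{e:real} follows from Lemma~\ref{l:first} for~$w_0$, and from Corollary~\ref{c:key} and safety for all other points. \qed
\end{proof}

\begin{corollary}
Let each $L_i$ be one of $\lo{S4}$, $\lo{S4.2}$, $\lo{S4.3}$, $\lo{S4.4}$, $\lo{S5}$, $\lo{K45}$, $\lo{KD45}$.
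Then a formula is valid if and only if $\LC$ proves it, if and only if $\JC$ proves a normal realization of it.
\end{corollary}

\section{Coordinated Attack}\label{s:attack}

In the coordinated attack problem~\cite{FHMV95}, two generals send acknowledgments back and forth over an unreliable channel.
In the simplest partition model, a world is the number of messages delivered.
Each general is uncertain only about the fate of his own last message, so his information cells have at most two elements.
Both generals therefore obey~$\lo{S5}_2$, where $p\wedge\Diamond\neg p$ is a name, and they are obstructed.

Connected frames for these agents are lines and cycles.
If all cells are oriented away from a marked origin, no second origin can be reached.
Induction cannot prove this, because it cannot separate two such structures that look the same far from their origins.
We carry out this argument for all obstructed agents.

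\begin{theorem}[Failure of induction]\label{t:neg}
Let all $L_i$ be Kripke complete, and let the agents be obstructed.
There is a valid formula $B\to\ck A$ with exactly one positive occurrence of\/~$\ck$ that is not provable in~$\LC$, and hence has no realization provable in~$\JC$.
Yet $\JC$ proves a normal realization of $B\to\ek^mA$ for every~$m$.
\end{theorem}

\begin{proof}
Choose names~$\alpha_i$, written with~$\Box_i$ and in pairwise disjoint variables.
We may assume that $\alpha_1$ and~$\alpha_2$ witness that $L_1$ and~$L_2$ count.
With fresh variables $\live,b_1,\dots,b_h,q$, put
\begin{gather*}
o=\live\wedge\bigwedge_j\neg b_j\enspace,\qquad \beta_i=b_i\wedge\bigwedge_{j\ne i}\neg b_j\enspace,\\
\gamma_i=\bigl(\live\wedge\neg b_i\to\alpha_i\wedge\Box_i(\live\to\alpha_i\vee\beta_i)\bigr)\enspace,\\
\Gamma=(\neg\live\to\ek\neg\live)\wedge\bigwedge_i\gamma_i\enspace,\qquad B=o\wedge q\wedge\ck\Gamma\enspace,\qquad A=(o\to q)\enspace.
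\end{gather*}

\noindent\textbf{Validity.}
Let $B$ hold at~$w_0$, and suppose that another $o$-point is reachable.
Take a shortest chain $w_0R_{i_1}w_1\cdots R_{i_n}w_n$ leading to it.
Consecutive points differ, and by transitivity so do consecutive agents.
All points of the chain satisfy $\live$, since $w_n$ does.
If $w_{m-1}$ satisfies $\neg b_{i_m}$, then it satisfies the name~$\alpha_{i_m}$.
So $w_m$ does not satisfy this name and must satisfy~$\beta_{i_m}$.
By induction, $w_n$ satisfies~$\beta_{i_n}$, which contradicts~$o$.
Thus $B\to\ck A$ is valid.
The formulae $B\to\ek^mA$ are then valid too, and Theorem~\ref{t:real}(a) applies to them.

\smallskip\noindent\textbf{A model of $\Gamma$.}
For each~$i$, take a model~$M_i$ on a rooted $L_i$-frame with $\alpha_i$ true at the root.
For $i=1,2$, let the root also satisfy $\Diamond(\neg\alpha_i\wedge\Diamond\alpha_i)$, so that the root cluster is proper.
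Build a tree~$M$ as in Definition~\ref{d:tree}, always using $M_i$ as the $i$-block.
Evaluate the variables of~$\alpha_i$ according to the $i$-blocks, and let $b_i$ hold exactly at their non-root points.
Let $\live$ hold at~$w_0$, and let it hold at a non-root point of a block exactly when the root of that block is live and the point sees this root.
Points that are not live see no live points, and it follows that $\Gamma$ holds everywhere.
Every live point reaches~$w_0$ and hence all points.
Alternating agents $1$ and~$2$ gives live points of every depth.

Let $d(w)$ be the depth of the last live point on the branch from~$w_0$ to~$w$, including~$w$.
Within a block, $d$ varies by at most one, and it is constant on the points that are not live.
So $d$ is constant on the set of points reachable from a point that is not live.

\smallskip\noindent\textbf{Unprovability.}
Take the disjoint union $M\times\{0,1\}$, with $q$ true only at $(w_0,0)$.
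Interpret $\ck$ by the nonstandard relation
\[
(w,\varepsilon)\,R_\ck\,(v,\varepsilon')\quad\text{iff}\quad w\text{ reaches }v\text{, and $\varepsilon=\varepsilon'$ or $w$ is live.}
\]
Call a set~$X$ \emph{admissible} if there is an~$n$ such that, whenever $d(w)\ge n$, it contains both or neither of $(w,0)$ and $(w,1)$.
The variables define admissible sets.
Admissible sets are closed under the Boolean operations, and under~$\Box_i$ if $n$ is increased by one.
They are also closed under~$\ck$: both copies of a live point have all points as $R_\ck$-successors, and from any other point $R_\ck$ preserves the copy and the value of~$d$.
So every formula defines an admissible set.

The axioms of the~$L_i$ and the axiom for~$\ek$ hold everywhere, and the rules preserve this property.
Since $R_\ck$ is reflexive and $R_i$ followed by~$R_\ck$ is contained in~$R_\ck$, all axioms for~$\ck$ other than induction hold.
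Induction holds at points that are not live, where $R_\ck$ is ordinary reachability.
Now suppose that $D\wedge\ck(D\to\ek D)$ holds at a live point $(w,\varepsilon)$.
Then $D\to\ek D$ holds everywhere, so $D$ holds throughout copy~$\varepsilon$.
By admissibility, $D$ holds at a sufficiently deep live point of the other copy, and therefore throughout that copy as well.
So $\ck D$ holds at $(w,\varepsilon)$.

All theorems of~$\LC$ are thus true in this structure.
But $B$ holds at $(w_0,0)$, while $A$ fails at its $R_\ck$-successor $(w_0,1)$. \qed
\end{proof}

The next argument resembles the familiar infinity axioms of deterministic dynamic logic with converse (see~\cite{VW86}).

\begin{lemma}\label{l:inf}
If the logics of two agents are Kripke complete and count, then $\LC$ does not have the fmp.
\end{lemma}

\begin{proof}
Let these agents be $1$ and~$2$, and use the notation above for these two agents only.
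Consider
\begin{equation}\label{e:inf}
o\wedge\ck\bigwedge_{i=1,2}\Bigl(\gamma_i\wedge\bigl(\live\wedge\neg b_i\to\Diamond_i(\live\wedge\neg\alpha_i\wedge\Diamond_i\alpha_i)\bigr)\Bigr)\enspace.
\end{equation}
It holds at the origin of the tree~$M$ for two agents.
By Makinson's theorem, this tree becomes a frame for~$\LC$ when each other relation is taken to be the identity or empty, as appropriate.

Let \eqref{e:inf} hold at a point~$w_0$ of any model on a frame for~$\LC$, and let $i_1,i_2,\dots$ alternate between $1$ and~$2$.
Inductively we find points~$w_n$ satisfying $\live\wedge\beta_{i_n}$ such that $w_{n-1}$ satisfies~$\alpha_{i_n}$ and the two points see each other under~$R_{i_n}$.
Suppose that $w_m=w_n$ with $m<n$ and $m$ minimal.
The variables $b_1,b_2$ show that $m>0$ and $i_m=i_n$.
Then $w_{m-1}$ sees~$w_{n-1}$, and both satisfy the name~$\alpha_{i_m}$.
So $w_{m-1}=w_{n-1}$, contrary to minimality.
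Hence the model is infinite. \qed
\end{proof}

\begin{remark}\label{rem:rs}
Corollary~17 of~\cite{RS23} states that dynamic logic with converse has the fmp over every fusion of locally tabular logics.
Formula~\eqref{e:inf} for two copies of the tabular logic~$\lo{S5}_2$ refutes this statement.
The difficulty lies in the step from (14) to~(18) in the proof of Theorem~10 there.
Each reduct of the filtrated model satisfies its own logic, but the fusion also requires the substitution instances that contain the other modality.
\end{remark}

\begin{theorem}[Classification]\label{t:main}
Let $L_1,\dots,L_h$ be consistent normal extensions of~$\lo{K4}$.
\begin{enumerate}
\item $\LC$ is Kripke complete if and only if all $L_i$ are Kripke complete and the agents are not obstructed.
\item $\LC$ has the fmp if and only if all $L_i$ have the fmp and at most one agent counts.
\item Let all $L_i$ be Kripke complete, with arbitrary counterparts~$J_i$.
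Every valid formula with at most one positive occurrence of\/~$\ck$ has a realization provable in~$\JC$ if and only if the agents are not obstructed.
In that case the realization can be chosen normal.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is given by Theorems~\ref{t:comp}, \ref{t:fmp}, and~\ref{t:real}.
Necessity follows from Lemma~\ref{l:cons}, Theorem~\ref{t:neg}, and Lemma~\ref{l:inf}. \qed
\end{proof}

\begin{corollary}
Let $L_i=\lo{S5}_{n_i}$, where $1\le n_i\le\infty$ and $\lo{S5}_\infty=\lo{S5}$.
Then $\LC$ is Kripke incomplete if and only if all $n_i$ are finite and at least two of them exceed~$1$.
\end{corollary}

In particular, the system for the two generals is incomplete.
If they are joined by an ordinary $\lo{S5}$ agent, it becomes complete but still lacks the fmp.

\section{Conclusions}

For independent agents above~$\lo{K4}$, we have characterized both the completeness of the induction axiom and the finite model property by conditions on the individual logics.
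The difficulty of making the approximants uniform, raised in~\cite{BKS10}, turns out to depend on the agents.
For the customary logics of knowledge and belief, the operation~$\ind$ overcomes it for all valid formulae.
For Kripke complete obstructed agents, no choice of counterparts overcomes it, since modal induction itself is too weak.

One case of realization is not settled here.
It concerns formulae with several positive occurrences of~$\ck$, for Kripke complete unobstructed agents that satisfy neither (c) nor~(d) of Theorem~\ref{t:real}.
We do not know whether all such valid formulae are realizable.

Other questions concern the limits of our setting.
Can the valid formulae of the two generals be axiomatized by finitely many further schemes, and what operations on evidence would these require?
Is there a comparable criterion for agents without positive introspection?
Which smaller constant specifications still support realization?

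\end{document}
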